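\documentclass{llncs}
\usepackage{amsmath,amssymb}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}

\title{Constant-Periodic Sorting Networks\\ with Logarithmic Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A periodic comparator network applies one fixed block of stages again and again to its own output. The depth of the block is the period. A constant period is known to suffice for merging in time $O(\log N)$. For sorting, the best published bound is $O(\log^2 N)$, due to Kuty{\l}owski, Lory\'s, Oesterdiekhoff and Wanka. We prove that there is an absolute constant $p$ such that, for every $N$, some $p$-periodic network of standard comparators sorts all inputs of $N$ items in time $O(\log N)$. This is optimal up to a constant factor, even among non-periodic networks. The construction uses AKS networks, and both $p$ and the constant in the running time are very large. Its main new tool is a random walk that almost forgets its starting place and its starting time after a constant number of long steps.
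\end{abstract}

\section{Introduction}

Comparator networks are the basic model of data-oblivious parallel sorting \cite{k}. Batcher's networks \cite{b} sort $N$ items in $O(\log^2N)$ steps. The networks of Ajtai, Koml\'os and Szemer\'edi \cite{aks} need only $O(\log N)$ steps, which is optimal because every output depends on all inputs.

A \emph{comparator} $[i:j]$ puts the smaller of two items into register $i$ and the larger one into register $j$. It is \emph{standard} if $i<j$. A \emph{stage} is a set of comparators on disjoint registers, and the running time of a network is its number of stages. A network is \emph{$p$-periodic} if it repeats one block of $p$ stages. One execution of the block is a \emph{pass}. The central question about such networks is how much running time has to be paid for a constant period.

Dowd et al.\ \cite{dprs} and Canfield and Williamson \cite{cw} sort in time $\log^2N$ with period $\log N$. Kik, Kuty{\l}owski and Stachowiak \cite{kks} obtained time $O(N^{\varepsilon})$ with a period depending only on $\varepsilon$. The periodification scheme of Kuty{\l}owski et al.\ \cite{klow} gives a constant period at the cost of a factor $O(\log N)$. Applied to AKS networks it yields time $O(\log^2N)$, the best published bound we know of. For merging, no such factor is needed. This was shown by Kuty{\l}owski, Lory\'s and Oesterdiekhoff \cite{klo}, and Piotr\'ow \cite{p1,p2} obtained faster mergers by running the network of \cite{cw} as a pipeline.

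In this paper we show that the factor is not needed for sorting either: a sufficiently large constant period allows time $O(\log N)$ (Theorem~\ref{main}). We also use pipelines, each working on many batches of items at once. There are three obstacles.

First, after a constant number of trips through the pipelines, all batches of a 0-1 input must contain almost the same proportion of ones. There is no clock that says when to mix them. We mix them all the time, through delay lines of different lengths, and we derive the lengths from a random colouring of the time axis. Holroyd and Liggett \cite{hl} discovered that stationary proper colourings can be finitely dependent. Schramm proved that a finite Markov chain cannot produce one \cite[Proposition~3]{hl}. We show that it can up to an error polynomially small in the number of states.

Second, comparators cannot move data unconditionally. In our network every batch is carried by its own largest and smallest items. We show that these carriers become reliable before the averaging uses them up.

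Third, one such machine reduces the unsorted part of the input only to a size comparable to that of its own wiring. We need a sequence of machines that share the same stages without disturbing each other.

Leighton \cite{l} showed that $N$ processors of bounded degree can sort in time $O(\log N)$. By our theorem, $O(N)$ comparators and a counter modulo a constant are enough for this. We use his idea of alternately sorting and transposing. From \cite{p1} we take the merging pipeline and the method of bounding columns from both sides by sorted columns.

\section{Periodic sorting networks}\label{constr}

Logarithms are binary, all constants are absolute, and $N$ is sufficiently large. By the Zero-One Principle \cite{k} we consider only 0-1 inputs. We number registers by all integers and pad the input with zeros on the left and ones on the right. Standard comparators never change the padding, so those that touch it can be deleted at the end. The \emph{zone} of a sequence is the interval from its first 1 to its last 0. A standard network is monotone, does not increase the Hamming distance between two sequences, never moves a 1 to the left and never enlarges the zone.

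We use two known results. The first is from \cite{aks}, and the second is the usual expansion of random bipartite graphs \cite{hlw}.

\begin{proposition}\label{known}
(1) For each $J$ there is a standard sorting network on $J$ registers of depth $O(\log J)$.
(2) For each $s$ there is a bipartite graph on $s+s$ vertices, the union of $O(1)$ perfect matchings, in which every set $X$ on either side has at least $\min(4|X|,7s/8)$ neighbours.
\end{proposition}

A \emph{$J$-window sorter} sorts consecutive blocks of $2J$ registers, and then the same blocks shifted by $J$. It has depth $O(\log J)$ and sorts every sequence whose zone has at most $J$ registers.

\subsection{Moving Data by Comparators}

Let $M$ and $R$ be powers of two, to be fixed later; $M$ will be a constant. The register $(rR+s)2M+i$, where $0\le s<R$ and $0\le i<2M$, has \emph{row} $r$, \emph{site} $s$ and \emph{slot} $i$. The sites form a ring modulo $R$. The $2M$ registers with a given row and site form a \emph{cell}. The \emph{length} of a comparator is the difference between the rows of its ends.

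We name the slots by pairs $(c,h)$, with a \emph{class} $c\in\{1,\ldots,M\}$ and a \emph{half} $h\in\{0,1\}$. Classes $c\le M/2$ are \emph{upper}, and the others are \emph{lower}. We write $\top=(1,0)$ and $\bot=(M,1)$.

To follow a computation, we put into each register a \emph{token}, which is named after the slot and holds the value. A comparator between an upper and a lower token is a \emph{meeting}. We agree that it leaves the upper token in the register that receives the maximum. Thus the paths of tokens do not depend on the input. The upper token gets the maximum of the two values and the lower token gets the minimum. In particular, both keep their values unless the upper one holds 0 and the lower one holds 1.

\begin{fact}\label{move}
Let $\Lambda\ge1$, and identify rows modulo $\Lambda$. Any permutation of the cells, together with any permutations of the slots inside them, can be performed on the tokens by a standard network of constant depth. The network is invariant under the shift by $\Lambda$ rows, and its comparators have lengths in $(\Lambda,3\Lambda)$. Each of them is a meeting of one of two kinds:
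\begin{itemize}
\item \emph{inner}: $\top$ meets a lower token, or $\bot$ meets an upper token, and both come from the same cell modulo $\Lambda$;
\item \emph{outer}: a $\top$ meets a $\bot$.
\end{itemize}
If only slots are permuted, all meetings are inner and have length $2\Lambda$.
\end{fact}
\begin{proof}
Cut the rows into blocks of $\Lambda$. To transpose an upper and a lower token modulo $\Lambda$, join the upper one in each block to the lower one two blocks further. Any two tokens of one cell can be transposed by at most three inner meetings, wherever they currently are. Hence the tokens of a cell can be permuted arbitrarily among the registers they occupy.

To exchange two cells, treat the slots in turn. Bring the $\top$ of the first cell and the $\bot$ of the second to the current slot of their original cells, and transpose them. At the end put all tokens into the required slots. Finally, every permutation of cells is a product of two involutions. \qed
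\end{proof}

The \emph{conveyor} is the network of Fact~\ref{move}, with $\Lambda=1$, that moves every cell one site forward. The next device switches a stage off as long as the zone is large.

\begin{definition}\label{shield}
Let $S$ be a stage on some set of sites, invariant under the shift by $\Lambda$ rows. A \emph{$\Lambda$-detour} is a permutation of slots as in Fact~\ref{move}, followed by its inverse. The \emph{$\Lambda$-shielded} version of $S$ executes, one after another, the sets $S_{ij}$ of comparators of $S$ that lead from slot $i$ to slot $j$.
\begin{itemize}
\item If $i\ne j$, all cells on these sites make a detour that brings $\bot$ to $i$ and $\top$ to $j$, and $S_{ij}$ acts in the middle of it.
\item If $i=j$, all cells make two detours, one bringing $\bot$ to $i$ and one bringing $\top$ to $i$, and $S_{ii}$ acts in the middle of the first. Cells containing a left end of $S_{ii}$ begin with $\bot$, and the others begin with $\top$.
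\end{itemize}
A network is shielded by shielding each of its stages.
\end{definition}

Shielding multiplies the depth by a constant. The comparators of $S$ become outer meetings that move no token. Every token returns to its site and slot, shifted by a multiple of $\Lambda$ rows that is $O(\Lambda)$ and depends only on its name. If the detours are deleted, what remains is equivalent to $S$.

\subsection{Sorters and Delays}

Tokens with different names drift apart. We therefore need a sorter that tolerates shifts.

\begin{lemma}\label{sorter}
Let $u$ be a large power of two, $P=u^3$ and $H\le u^{O(1)}$. There is a standard network on $\mathbb{Z}$, of depth $O(\log u)$, that reduces every zone of at most $H$ registers to $O(uP)$ registers. Its first part joins only registers congruent modulo $P$, and its second part is invariant under the shift by $P$. Each comparator spans $O(uH+P^2)$ registers.
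\end{lemma}
\begin{proof}
Call the residue classes modulo $P$ \emph{columns}. The first part sorts each column by a window sorter. A monotone network invariant under the shift by $P$ keeps columns sorted. We give such a network that reduces a zone of size $H$ with sorted columns to size $O(H/u+uP)$. The second part consists of a constant number of these, for decreasing values of $H$.

First sort every block $\{aP,\ldots,aP+P-1\}$. This orders the columns by the position of their first 1. Divide the columns into $u$ equal groups of consecutive ones. The columns of group $\kappa$ change from 0 to 1 inside an interval $Y_\kappa$, where $\sum_\kappa|Y_\kappa|\le H+O(uP)$.

Let $\sigma:\mathbb{Z}\to\{0,\ldots,P-1\}$ have period $P$ and list all columns so that $\sigma(i)$ lies in group $i\bmod u$. Put $h=P\lceil H/(u^2P)\rceil$. The \emph{diagonal} $a$ is the increasing sequence $aP+ih+\sigma(i)$, $i\in\mathbb{Z}$. Diagonals $a$ and $a+h$ coincide up to a shift of $i$ by $P$, and the $h$ different diagonals partition $\mathbb{Z}$. Apply a $P/2$-window sorter, in the index $i$, to each diagonal. The resulting network is invariant under the shift by $P$. It sorts each diagonal, since at most $u^2+3$ of its registers lie in the zone.

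Fix $y_\kappa\in Y_\kappa$, and measure positions and count zeros from a common origin far to the left. Any diagonal has $y_\kappa/(uh)+O(1+|Y_\kappa|/(uh))$ zeros in group $\kappa$. Hence every sorted diagonal changes from 0 to 1 at the position $\frac1u\sum_\kappa y_\kappa+O(uh+H/u)$, and $uh\le H/u+uP$. \qed
\end{proof}

Consider a directed multigraph whose arcs have integer lengths. The \emph{backward walk} from a vertex $y$ and a time $t$ repeatedly chooses a uniformly random incoming arc, moves to its tail and subtracts its length from the time. It stops as soon as the time is negative.

\begin{lemma}\label{graph}
There are integers $c_0,c_1$ with the following property. Let $m$ and $n$ be powers of two with $1\le\log^2m\le\log n$, and let $U\ge n^{c_0}$ be an integer. Then there is a multigraph $\GG$ such that
\begin{enumerate}
\item[(i)] the arc lengths lie in $[m,4m]$ and their sum is $U$;
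\item[(ii)] at every vertex the in-degree is positive and equals the out-degree;
\item[(iii)] for all $y$ and all $t\ge c_1m$, the distribution of the final vertex and time of the backward walk is within total variation distance $O(1/n)$ of one fixed distribution.
\end{enumerate}
\end{lemma}

This lemma is proved in Subsection~\ref{delay}.

\subsection{Levels and Routes}

Put $M=2^{2c_1+48}$ and $g=64(c_0+6)$. Let $w$ be the least power of 32 with $w\ge\log N$, and let $R=w^3$. Let $\beta_k=w/32^k$, and let $K$ be the last index with $\beta_K\ge\log w$. The network has \emph{levels} $k=1,\ldots,K$, with parameters
\[
n_k=2^{\beta_k},\quad W_k=n_k^{c_0},\quad u_k=n_k^{g},\quad Q_k=u_k^2,\quad P_k=u_k^3,\quad \Lambda_k=u_k^8,\quad Z_k=\Lambda_{k-1}^2 .
\]
Here $\Lambda_0$ is given by the same formula. Level $k$ will reduce the zone from $Z_k$ rows to about $\Lambda_k$ rows. We omit the index $k$ when it is fixed.

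Let $L=C_0\beta_k$, where $C_0$ is a large constant power of two, and let $m$ be the least power of two with $m\ge64k^2L$. Then $m=O(w)$ and $w\le n$. Also $\log^2m\le\log n$, since $k\le\log w\le\beta_k$. Let $\GG$ be the graph of Lemma~\ref{graph} for $U=WR/L$.

Choose intervals of sites $I_1,\ldots,I_K$, more than $L_1$ apart, with $|I_k|=\lfloor R/(4k^2)\rfloor$. The \emph{main posts} of level $k$ are the sites congruent to $k$ modulo $L$. Different levels have different main posts. The posts of a level cut the ring into \emph{segments}.

In a segment, the rows are cut into \emph{runs} of $Q^*$ consecutive rows, starting at multiples of $Q^*$. Here $Q^*=Q_{k+1}/W_k$ if $k<K$ and the segment meets $I_{k+1}$, and $Q^*=Q_k$ otherwise. The runs whose numbers are congruent modulo $W$ form a \emph{track}. The length of a track is the number of passes in which the conveyor crosses its segment. A \emph{route} is a sequence of tracks, and its length is the sum of their lengths.

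\begin{fact}\label{routes}
One can split some segments in $I_k$ by an \emph{extra post} into two pieces, which then count as segments, and assign to each arc of $\GG$ exactly $L$ routes of the same length as the arc, so that:
\begin{enumerate}
\item[(i)] every track lies on exactly one route, and a track of a first piece is always followed by a track of a second piece;
\item[(ii)] every route consists of phases $1,\ldots,7$, and each phase other than 5 consists of one or two tracks of unsplit segments in $I_k$;
\item[(iii)] the segments are divided into $O(m/L)$ ordered \emph{ranks}, the rank increases along every route, and all tracks of one rank belong to the same phase.
\end{enumerate}
\end{fact}
\begin{proof}
The number $F$ of arcs satisfies $W\le F\le WR/(Lm)$. For each phase other than 5, take two ranks of $\lfloor FL/W\rfloor$ segments. Each of these ranks has between $FL/2$ and $FL$ tracks. So we can give every route a track in one or both ranks and use all the tracks.

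Phase 5 adjusts the lengths. A segment of \emph{kind} $\rho\in\{0,\ldots,L-1\}$ is split into pieces of lengths $\rho$ and $L-\rho$. Take two families, each with $\lfloor F/W\rfloor$ segments of every kind. The first pieces of a family form one rank, and its second pieces form the next. As above, assign every arc to one or both families. In a family, the arc receives one track in each of the two pieces of every kind.

Let the arc have length $d$. In the first family that it uses, its route number $\rho$ takes the first piece of kind $\rho$ and the second piece of kind $(\rho-d)\bmod L$. In the other family, if any, it takes both pieces of kind $\rho$. So far at most $14R/m$ segments are used, and they fit into $I_k$. Every route has length at most $15L$ and congruent to $d$ modulo $L$.

Each route still needs at most $J=4m/L$ tracks of length $L$. The total demand equals the number of unused tracks, because $LU=WR$. Write the number of unused segments as $Ja+b$, with $a\ge1$ and $0\le b<J$. Form $J$ ranks of $a$ segments and $b$ ranks of one segment. List their tracks by going cyclically through these ranks, skipping exhausted ones. Any $J$ consecutive tracks of the list have different ranks. Give each route a consecutive portion of the list, to be visited in the order of ranks. \qed
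\end{proof}

\subsection{The Network}

In $I_k$ we write a row as $r=i+Q(a+W(j+Pz))$, where $0\le i<Q$, $0\le a<W$ and $0\le j<P$. Thus $a$ is the track. We call $i$ the \emph{offset} and $j$ the \emph{column}. A \emph{sheet} is the set of tokens with one name, at one site, whose rows are congruent modulo $QW$.

\begin{definition}\label{ports}
The \emph{ports} of level $k$ use Fact~\ref{move}, with $\Lambda=\Lambda_k$, to move the cells from the end of each track to the beginning of the next one, preserving their order in each block of $\Lambda$ rows. One port acts on the main posts and one on the extra posts. On entering a phase the following is done in addition, and the tokens are renamed after their new slots.
\begin{description}
\item[Phase 1 (gather).] Number the $\nu$ routes that end at a vertex of $\GG$, and the $\nu$ routes that begin there. A cell in column $j$ goes from the incoming route $f$ to the outgoing route $(f+j)\bmod\nu$.
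\item[Phase 2 (riffle).] For $c\le M/2$, the two tokens of class $c$ go to the slots $(2c-1,0)$ and $(2c,0)$. Those of class $c+M/2$ go to $(2c-1,1)$ and $(2c,1)$.
\item[Phases 3 and 6 (class sort).] After the move, for each row $r$ of the track and each half $h$, a sorting network acts on the $M$ registers with row $r+2\Lambda(M-c)$ and slot $(c,h)$. It sends ones to the classes with small numbers.
\item[Phases 4 and 7 (skew).] A cell in column $j$ changes its offset from $i$ to $(i+j)\bmod Q$. The two halves of each class are exchanged if $\lfloor j/Q\rfloor$ is odd.
\end{description}
\end{definition}

The \emph{base network} works on single registers. Let $B=2^{\lfloor(\log w)/10\rfloor}$. For each $s=1,B,B^2,\ldots$ with $s\le MR\Lambda_K$, it cuts the registers into blocks of size $s$. It applies the matchings of Proposition~\ref{known}(2), as consecutive stages, between the blocks $2i$ and $2i+1$, and then between the blocks $2i+1$ and $2i+2$. Since $\Lambda_K=w^{O(1)}$, its depth is constant. It is invariant under the shift by $\Lambda_K$ rows.

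The \emph{stations} of level $k$ are comparators inside single sites. They are placed in its segments of phases other than 5, one stage per interior site.
\begin{itemize}
\item A segment of phase 2 carries a \emph{merger}. It has one stage for each $h=Z,Z/2,\ldots,\Lambda$, which joins slot $(c,0)$ in row $r$ to slot $(c,1)$ in row $r+h$, for all $c$ and $r$.
\item The other segments apply the network of Lemma~\ref{sorter}, with $H=2Z$, to every sheet. Between two sites, a sheet is shifted rigidly by the conveyor and by the $\Lambda_l$-detours, $l\ge k$, of Definition~\ref{net}. Each stage of the sorter is translated together with the sheet.
\end{itemize}
Both networks have fewer than $L$ stages if $C_0$ is large. Every station of level $k$ joins two tokens of the same class. Its length is divisible by $Q_kW_k$ and is at most $Z_k^2$.

\begin{definition}\label{net}
One pass of the network $\NN$ consists of
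\begin{enumerate}
\item the conveyor;
\item the stations of all levels;
\item the ports of all levels on the main posts;
\item the ports of all levels on the extra posts;
\item the base network.
\end{enumerate}
The ports of each level $k\ge2$ are $\Lambda_{k-1}$-shielded, and the base network is $\Lambda_K$-shielded.
\end{definition}

In each of items 2--4, different levels use different sites and work in parallel. Hence a pass has constant depth.

\begin{theorem}\label{main}
There are constants $p$ and $C$ such that for every $N\ge2$ there is a network of $p$ stages of standard comparators on $N$ registers that sorts every input in at most $C\log N$ passes.
\end{theorem}

For bounded $N$, odd-even transposition sort suffices. The next section proves that $\NN$ works for large $N$.

\section{Proof of Theorem \ref{main}}

\subsection{Construction of the Delay Graph}\label{delay}

We begin with the colouring. The idea is to write an almost constant matrix as a sum of a few matrices with square zero. Such sums were studied for operators on Hilbert space by Pearcy and Topping \cite{pt}. Here the entries must also be bounded.

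\begin{fact}\label{colour}
There is a constant $q$ such that for every $\ell\ge1$ there is a Markov chain on $q2^\ell$ states, coloured with $q$ colours, in which every transition changes the colour. From any state, its distribution after $2t$ steps is within total variation distance $2^{-\ell t}$ of the uniform one.
\end{fact}
\begin{proof}
Consider matrices indexed by $x,y\in\{\pm1\}^\ell$. Let $p_0$ be the all-ones matrix. For $j\ge1$, let $p_j(x,y)=x_jy_j$ if $x$ and $y$ agree before position $j$, and let $p_j(x,y)=0$ otherwise. We first show that $p_0-p_\ell=X_1+\cdots+X_{10}$, where $X_i^2=0$ and the entries of $X_i$ lie in $[-2,2]$.

For vectors $f,h$ put $[f,h]=(f+h)(f-h)^T$. Then $[f,h]+[f,-h]=2(ff^T-hh^T)$, and $[f,h]^2=0$ if $f$ and $h$ have equal norms. So $p_0-p_1=\frac12[1,x_1]+\frac12[1,-x_1]$ gives two of the matrices.

Let $1\le j<\ell$, and let $v$ be a word of length $j-1$. Let $f_v,h_v,h'_v$ equal $x_j$, $x_{j+1}$ and $x_jx_{j+1}$, respectively, if $x$ begins with $v$, and 0 otherwise. Then
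\[
p_j-p_{j+1}=\frac14\sum_v\bigl([f_v,h_v]+[f_v,-h_v]+[f_v,h'_v]+[f_v,-h'_v]\bigr).
\]
Group all these terms into eight matrices, according to their form and the parity of $j$. Within a group, vectors belonging to different words are orthogonal. Indeed, either their supports are disjoint, or one is constant on the support of the other, which has sum zero. Hence each of the eight matrices has square zero. A term is nonzero at $(x,y)$ only if $x$ and $y$ begin with $v$ and differ at position $j$ or $j+1$. So at most one term of a group is nonzero at $(x,y)$, and the entries are bounded as claimed.

Let the colours be the elements of the group $\{\pm1\}^s$, so $q=2^s$. Split its nontrivial characters at random into ten sets. Let $Y_i(a,b)$ be the average of $\chi(a)\chi(b)$ over the $i$-th set. Then $Y_i(a,a)=1$, the rows and columns of $Y_i$ sum to zero, and $Y_iY_j=0$ for $i\ne j$. By Hoeffding's inequality, for a large constant $s$ we can also have $|Y_i(a,b)|\le1/20$ whenever $a\ne b$. With $\mathbf 1$ denoting the all-ones matrix, put
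\[
\Gamma'=\frac1{q2^\ell}\Bigl(\mathbf 1-\sum_{i=1}^{10}Y_i\otimes X_i\Bigr).
\]
Its rows and columns sum to 1, and $\Gamma'^2=\mathbf 1/(q2^\ell)$. Its entries between different colours are nonnegative. Between equal colours it equals $p_\ell/(q2^\ell)$, which has two nonzero entries, with sum zero, in each row and column. Replacing these entries by zeros gives a doubly stochastic matrix $\Gamma$. Each row of $\Gamma^2$ is within $\ell_1$-distance $6/(q2^\ell)\le2^{-\ell}$ of the uniform distribution. Thus $\Gamma^2$ contracts total variation distance by the factor $2^{-\ell}$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{graph}]
Let $m=2^J$ and $n=2^\beta$. We construct stationary random sets of integers $D_0,\ldots,D_J$, starting with $D_0=\mathbb{Z}$, so that the gaps of $D_j$ lie in $[2^j,2^{j+2}]$. Each step turns a colouring into a maximal independent set, as is usual in symmetry breaking \cite{cv}.

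Let $\Gamma_j$ be an independent stationary copy of the chain of Fact~\ref{colour}, with $\ell_j=\lceil\beta2^j/m\rceil$. It makes one step at each point of $D_{j-1}$ and gives that point its colour. Two consecutive points \emph{conflict} if their distance is less than $2^j$. Go through the colours in order, and keep a point unless it conflicts with one already kept.

The kept points are at least $2^j$ apart. Every dropped point conflicts with a kept neighbour, so the largest gap grows by at most $2^{j+1}$. The decision about a point depends only on points within distance $q2^j$. Let $D_j$ be the set of kept points, delayed by $q2^j$.

All of this is a Markov chain in time. Its state records, for each $j$, the state of $\Gamma_j$ and the ages and colours of the $O(1)$ points of $D_{j-1}$ of age at most $2q2^j$. This takes $\sum_jO(\ell_j+j)=O(\beta)$ bits. Let $V$ be the set of states that occur at points of $D_J$, so $|V|=n^{O(1)}$. Let $p(y;y',d)$ be the probability that a point of $D_J$ with state $y$ is followed, after time $d\in[m,4m]$, by one with state $y'$.

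Consider two runs started in any states of $V$, at any times not later than 0. By time $8m$, the chain $\Gamma_j$ has made at least $4m/2^j$ steps in each run. So, conditionally on the whole evolution of $\Gamma_1,\ldots,\Gamma_{j-1}$, its state at any later point is within $2^{-2\beta}$ of uniform.

We couple the runs for $j=1,\ldots,J$ in turn, with $t_0=8m$. Suppose their sets $D_{j-1}$ agree after time $t_{j-1}$. Except with probability $2\cdot2^{-2\beta}$, we can make the two copies of $\Gamma_j$ agree from the next point on. Then the $j$-th parts of the states, and the sets $D_j$, agree after time $t_j=t_{j-1}+O(2^j)$. Thus the runs agree after time $t_J=O(m)$, except with probability $O(1/n)$. Reversing time, we get (iii) for the walk with transition law $p$ and a suitable $c_1$.

Property (iii) survives a change of $O(1/n)$ in each transition law. Indeed, a walk with $t<(c_1+4)m$ makes $O(1)$ steps, and larger $t$ reduce to this case by the Markov property. So we may modify $p$ to jump, with probability $1/n$, to a uniformly random vertex with $d=m$. The stationary distribution $\pi$ on $V$ then satisfies $\pi(y)\ge1/(n|V|)$.

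There are at most $a=4m|V|^2$ triples $(y,y',d)$. Put the flow $\alpha\,\pi(y)p(y;y',d)$ on an arc of length $d$ from $y'$ to $y$. Choose $\alpha$ so that the total length of this circulation is $U-4ma-m$. By the integrality of network flows, it can be rounded to an integer circulation, changing each value by less than 1. Take the rounded values as multiplicities of arcs.

The total length now falls short of $U$ by an amount between $m$ and $8ma+m$. Make it up with at most $8a+1$ loops of lengths in $[m,2m]$. If $c_0$ is large, every vertex has degree at least $na$, so the transition laws have changed by $O(1/n)$. \qed
\end{proof}

\subsection{Reduction to Analysis of Waves}

Let $\NN_1=\NN$. Let $\NN_{k+1}$ be obtained from $\NN_k$ by deleting the ports of level $k$ and all $\Lambda_k$-detours. All the deleted comparators are longer than $\Lambda_k$. In $\NN_k$ the ports of level $k$ are not shielded, while the ports of later levels and the base network are.

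Put $G_k=k^2$ for $k<K$, and $G_K=m_K$. Most of the proof is devoted to the following lemma.

\begin{lemma}\label{level}
Let $k\le K$, let the zone have at most $z\le Z_k$ rows, and put $\Delta=G_k\Lambda_k+z/n_k$. After $O(m_k)$ passes of $\NN_k$, the zone has $O(\Delta)$ rows.
\end{lemma}

We fix $k$ until the end of Subsection~\ref{real}. Segments, tracks and routes are those of level $k$, and time is counted in passes.

\begin{fact}\label{struct}
The network $\NN_k$ has the following properties.
\begin{enumerate}
\item[(i)] Every comparator is an inner or outer meeting of length $O(\Lambda)$, a station, or a part of a class sort of level $k$.
\item[(ii)] In a segment, each comparator of the conveyor, of a detour or of a station either has length divisible by $Q^*W$, or is \emph{short}, that is, has length at most $Q^*/u^{1/32}$. In $I_k$, detours that are not short have length $2\Lambda$.
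\item[(iii)] On the way through $O(m/L)$ segments, the largest shifts of tokens in the individual passes add up to $O(G\Lambda)$ rows.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) follows from the definitions. For (ii), note that $u_{k+1}=u^{1/32}$ and $W\le u^{1/64}$.

Suppose the segment does not meet $I_{k+1}$, so $Q^*=u^2$. The $\Lambda_k$-detours and the stations of levels at most $k$ have lengths divisible by $QW$. All other lengths in question are at most $\Lambda_{k+1}^4=u$.

Suppose it meets $I_{k+1}$, so $Q^*W=Q_{k+1}$ and $Q^*\ge u^{3/64}$. Its only stations are those of level $k+1$. These, and the $\Lambda_k$- and $\Lambda_{k+1}$-detours, have lengths divisible by $Q_{k+1}$. The other lengths are at most $2u^{1/128}$.

For (iii), each pass shifts tokens by $O(\Lambda)$ rows, which settles the case $k=K$. If $k<K$, a segment contains $O(1)$ posts of levels $k$ and $k+1$, and elsewhere the shifts are $O(\Lambda_{k+1})$. Since $m/L=O(k^2)$ and $m\Lambda_{k+1}\le\Lambda$, the claim follows. \qed
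\end{proof}

Short comparators let values leak between neighbouring tracks. We first disregard this.

\begin{definition}
The \emph{ideal computation} differs from that of $\NN_k$ as follows.
\begin{enumerate}
\item The shift caused by the conveyor, or by a shielded stage with short detours, is taken cyclically inside each run.
\item During such a step, an inner meeting of tokens that come from different runs moves the tokens but does not change their values.
\item A short station that joins different runs is skipped.
\end{enumerate}
The sorters of level $k$ still follow their sheets.
\end{definition}

\begin{fact}\label{dist}
After $O(m)$ passes, the real and the ideal computation differ in $E$ registers, where $WE=O(\Delta)$.
\end{fact}
\begin{proof}
The ideal zone grows by $O(Q)$ rows per pass, so it has $O(z+\Lambda)$ rows. Applied to the same sequence, a real step and the corresponding ideal step differ only within $O(LQ^*/u^{1/32})$ rows of the ends of runs, and only within $O(Q)$ rows of the zone. Real steps do not increase Hamming distance. Hence $E=O(mRL(z+\Lambda)/u^{1/32})$. Finally, $mRL=O(n^5)$ and $u^{1/32}\ge Wn^6$. \qed
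\end{proof}

In the ideal computation, the tokens that enter a route in the same pass stay together until its end. We call them a \emph{wave}. Stations and class sorts act inside waves. So do the inner meetings that can change values, and in $I_k$ these join tokens of the same column. Different waves interact only in gathers and in outer meetings.

\subsection{Analysis of Ideal Waves}

The \emph{height} of a token is minus its row, so ones tend to sink. A set $X$ of tokens has \emph{floor} $v$ if all its tokens of height less than $v$ hold 1. It has \emph{ceiling} $v$ if all its tokens of height at least $v$ hold 0. We write $X\gtrsim v$ if it has floor $v-O(\Delta)$, and $X\lesssim v$ if it has ceiling $v+O(\Delta)$. For numbers, $\lesssim$, $\gtrsim$ and $\approx$ also allow an error $O(\Delta)$. The hidden constants grow with each application of a lemma, but all chains of applications will have bounded length.

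The \emph{content} of a sheet, or of a class of a wave, is the height at which it would change from 1 to 0 if it were sorted.

Meetings never take a 1 from an upper token and never give a 1 to a lower token. Stations and skews preserve the floor and the ceiling of each class. A class sort preserves any non-increasing sequence of floors, or of ceilings, of the classes. All these statements hold up to the shifts, which add up to $O(\Delta)$ along a route.

\begin{fact}\label{flat}
Suppose a class of a wave has content $v$ after the class sort of phase~3.
\begin{enumerate}
\item[(i)] If the class is upper, it is $\gtrsim v$ at the end of phase 4.
\item[(ii)] If, in addition, during these two phases it is $\gtrsim v_0$ and all tokens that it meets are $\lesssim v_0$, then it is also $\lesssim v$ at the end of phase 4.
\end{enumerate}
The symmetric statements hold for lower classes, and the same holds for phases 6 and~7.
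\end{fact}
\begin{proof}
Suppose first that meetings change no values. By Lemma~\ref{sorter}, phase 3 sorts each of the $2Q$ sheets of the class up to $O(uPQW)\le\Lambda$ rows. Since $2Q$ divides $P$, after the skew every sheet has equally many columns from each of the old sheets. So its content is $\approx v$, and phase 4 makes it both $\gtrsim v$ and $\lesssim v$.

For an upper class, meetings can only add ones, and (i) follows by monotonicity. For (ii), first put ones into all tokens of the class below height $v_0+C'\Delta$, for a large constant $C'$. This raises the content by $O(\Delta)$. Now meetings change no values of this class, and monotonicity applies again. \qed
\end{proof}

\begin{definition}
Let $x\in\mathbb{R}^M$ be non-increasing. A wave is \emph{$e$-close} to $x$ if its class $c$ is $\gtrsim x_c$ for all $c\le M-e$, and is $\lesssim x_c$ for all $c>e$.

A height $\mu$ \emph{separates} a wave if its $\top$ tokens are $\gtrsim\mu$ and its $\bot$ tokens are $\lesssim\mu$, and if, outside phase 2, the same holds for its whole classes 1 and $M$.
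\end{definition}

All vectors below have entries within $O(\Delta)$ of the heights of the initial zone.

\begin{lemma}\label{any}
A wave that has run through a whole route is 1-close to some vector at the end of it. If one height $\mu$ separates all waves during that time, the wave is 0-close to some vector.
\end{lemma}
\begin{proof}
After a class sort, the contents of the classes are non-increasing up to $O(\Delta)$. Let $v_0$ be the content of class $M/2$ after the first class sort. By Fact~\ref{flat}(i), at the end of phase 4 the upper classes are $\gtrsim v_0$ and the lower classes are $\lesssim v_0$. This remains true to the end of the route.

Let $x$ be a non-increasing vector whose entries are $\approx$ the contents after the second class sort. Fact~\ref{flat}(i) applies to all classes. The classes $2,\ldots,M-1$ take part only in inner meetings, so Fact~\ref{flat}(ii) applies to them. If $\mu$ separates all waves, it also applies to class 1, with $\max(v_0,\mu)$, and to class $M$, with $\min(v_0,\mu)$. \qed
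\end{proof}

Define a linear map $A$ on $\mathbb{R}^M$ by
\[
(Ax)_{2c-1}=(Ax)_{2c}=\tfrac12(x_c+x_{c+M/2}),\qquad 1\le c\le M/2 .
\]
It preserves the mean of a vector and the property of being non-increasing, and $A^{\log M}x$ is a constant vector. The next lemma says that a route applies $A$ to the average of the gathered waves. It also says that the damage done by outer meetings spreads slowly. Ones lost by $\bot$ affect the floor of class 1 only after about $\log M$ routes.

\begin{lemma}\label{step}
Let the waves gathered at a vertex in one pass be $e$-close to $x^1,\ldots,x^\nu$, where $1\le e<M/2$. Let $x$ be the average of these vectors. Every wave that leaves this gather has the following properties.
\begin{enumerate}
\item[(i)] At the end of its route it is $2e$-close to $Ax$.
\item[(ii)] If every $x^f$ has mean $\approx\mu$, then $\mu$ separates the wave along its whole route.
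\item[(iii)] Suppose, in addition to the hypothesis of (ii), that $\mu$ separates all waves during that time, and that the gathered waves are 0-close to vectors $\xi^1,\ldots,\xi^\nu$ with average $\xi$. Then the wave ends 0-close to $A\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat floors; ceilings are symmetric. We assign to every name and column a \emph{nominal floor}, computed as if there were no meetings and no shifts. We will check that, in each column, $\top$ always has the largest nominal floor and $\bot$ the smallest. Then inner meetings do no harm. Neither do outer meetings, because in (i) the nominal floor of $\bot$ is $-\infty$. So, apart from an initial error $O(\Delta)$, the true floors fall behind the nominal ones only through shifts, and through rounding by $O(QWP)$ rows per pass. By Fact~\ref{struct}(iii), the total loss is $O(\Delta)$.

\emph{Phase 1.} A column that came from route $f$ starts with the floors $x^f_c$ for $c\le M-e$, and $-\infty$ for the other classes. The floors of a sheet describe a sequence with sorted columns. The first part of the sorter does not change this sequence. The second part is invariant under the shift by $QWP$ rows, and sheets are shifted only inside runs and by multiples of $\Lambda$. Hence each of its stages applies the same monotone map to the $P$ floors of every sheet. This preserves the order of the classes in each column.

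Each incoming route supplies a fraction $1/\nu+O(1/P)$ of the columns, and $\nu\le WR\le P/n$. So the sequence described by the floors of class $c\le M-e$ has content $\approx x_c$. By Lemma~\ref{sorter}, this class is $\gtrsim x_c$ at the end of the phase.

\emph{Phase 2.} After the riffle, the classes $2c-1$ and $2c$, for $2c\le M-2e$, have floors $(a,b)=(x_c,x_{c+M/2})$ in their two halves. We give the other classes the floor $-\infty$. A stage of the merger acts like the map $dec$ of \cite{p1}:
\[
(a,b)\mapsto\bigl(\min(a,b+h),\ \max(a-h,b)\bigr).
\]
This map is monotone and preserves $a+b$. It takes a difference $a-b\in[0,2h]$ to a difference in $[0,h]$. Thus $\top$ keeps the largest floor and $\bot$ the smallest. At the end of the phase, each class $c\le M-2e$ is $\gtrsim(Ax)_c$.

\emph{Phases 3--7} preserve this non-increasing sequence of floors. This proves (i).

The nominal floors of class 1 are at least $\min_f x^f_1$ in phase 1. Those of $\top$ in phase 2, and of class 1 afterwards, are at least $(Ax)_1$. The first entry of a non-increasing vector is at least its mean. This proves (ii).

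For (iii), repeat the argument with the floors $\xi^f_c$ for all classes. Only the outer meetings of $\bot$ need attention. A floor cannot essentially exceed a ceiling, so $\xi^f_c\lesssim x^f_c$ for $c>e$. In particular, this holds for $c=M/2$ and $c=M$. Therefore $\xi^f_M\lesssim\mu$ and $(A\xi)_M\lesssim(Ax)_M\lesssim\mu$. So the nominal floors of $\bot$ are always $\lesssim\mu$, whereas all $\top$ tokens are $\gtrsim\mu$. Lower all nominal floors once, at the start, by a sufficiently large multiple of $\Delta$. Then outer meetings respect the floors of $\bot$. \qed
\end{proof}

\begin{lemma}\label{ideal}
After $O(m)$ passes of the ideal computation, the zone has $O(\Delta)$ rows.
\end{lemma}
\begin{proof}
\emph{A common separating height.} By Lemma~\ref{any}, each wave that ends its route at a time in $[4m,8m)$ is 1-close to some vector. Assign vectors to later waves recursively: a wave gets $Ax$, where $x$ is the average of the vectors gathered when it started. By Lemma~\ref{step}(i), a wave that ends at time $t$ is $2^{\lfloor t/m\rfloor}$-close to its vector, as long as this number is less than $M/2$.

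The map $A$ preserves means, and every arc has the same number of routes. So the mean of the average vector of a gather is the expected value of the same quantity at the end of the backward walk, stopped when the time drops below $8m$. By Lemma~\ref{graph}(iii), there is a number $\mu$ such that this mean is $\approx\mu$ for all gathers from time $(c_1+8)m$ on. Hence the vectors of all waves that end from time $(c_1+12)m$ on have mean $\approx\mu$.

Put $t_1=(c_1+16)m$. By Lemma~\ref{step}(ii) and the choice of $M$, the height $\mu$ separates all waves during the time interval $[t_1,2t_1+8m]$.

\emph{Control of all classes.} By Lemma~\ref{any}, each wave that ends at a time in $[t_1+4m,t_1+8m)$ is 0-close to some vector. Starting from these vectors, assign \emph{new} vectors to all later waves by the same recursion. As above, there is a number $\mu^*$ such that the new vectors of all waves that end from time $2t_1$ on have mean $\approx\mu^*$.

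We claim that, for $O(m)$ passes, all waves end 0-close to their new vectors. Up to time $2t_1+8m$ this follows from Lemma~\ref{step}(iii), with the old vectors as $x^f$ and the new ones as $\xi^f$.

Suppose the claim holds before a time $t\ge2t_1+8m$. Waves that end in $[t,t+m)$ started before $t$. By Lemma~\ref{step}(i) they are 2-close to their new vectors. Thus Lemma~\ref{step}(ii) applies, with $e=2$, to all gathers in $[t-8m,t+m)$. It shows that $\mu^*$ separates all waves during $[t-4m,t+m)$. Now Lemma~\ref{step}(iii), with the new vectors in both roles, extends the claim to time $t+m$. This induction has a constant number of steps.

\emph{Conclusion.} From time $t_1+12m+4m\log M$ on, the new vector of every ending wave is an average of vectors $A^j\xi$ with $j\ge\log M$. So it is constant, and its entries are $\approx\mu^*$. For the waves that start from then on, all nominal floors and ceilings in the proof of Lemma~\ref{step}(iii) are $\approx\mu^*$ along the whole route. After $4m$ more passes these are the only waves. \qed
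\end{proof}

\subsection{Analysis of the Real Computation}\label{real}

The real computation may still have a few misplaced values far from the boundary between zeros and ones. We show that the same routes remove them.

\begin{lemma}\label{clean}
Suppose that, in the real computation, at most $E$ ones have height $v$ or more, where $WE=O(\Delta)$. After $O(m)$ further passes, all tokens are $\lesssim v$. The symmetric statement holds for zeros.
\end{lemma}
\begin{proof}
The hypothesis remains true at all later times. Call a set of tokens \emph{clean} if it is $\lesssim v$. Tokens can now change tracks, so we argue about whole segments. By Fact~\ref{routes}(iii), all tracks of a segment have the same rank and phase, and ranks increase along routes. Each statement below is therefore obtained by induction over $O(m/L)$ ranks. It holds after $O(m)$ passes, and by Fact~\ref{struct}(iii) it costs an error $O(\Delta)$.

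We first show that a class is clean at the end of phase 4 if, during phases 3 and 4, meetings give it no ones above height $v+O(\Delta)$. Fill the class with ones below such a height. Then meetings can be ignored, as in Fact~\ref{flat}. A sheet that enters a segment of phase 3 with $E'$ ones above this height has content $\lesssim v+QWE'$. The sorter follows the sheet, even onto another track, so the sheet is $\lesssim v+QWE'$ when it leaves.

The $2Q$ sheets of the class that leave a segment on one track entered the segment in the same pass. Their numbers $E'$ therefore add up to at most $E$. After the skew, every sheet has content $\lesssim v+WE/2\approx v$. So every sheet leaves phase 4 clean. The same argument works for phases 6 and 7.

It follows that the lower classes are clean at the end of phase 4. They stay clean in phases 5, 6, 7 and 1. The classes $2,\ldots,M/2$ meet only $\bot$ tokens from their own site, which are clean in these phases. So these classes are clean at the end of phase 7 and during phase 1.

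After the riffle, all classes $c\ge3$ are clean. For the same reasons they stay clean in phases 2, 3 and 4. Hence, after $O(m)$ passes, all $\bot$ tokens in the network are clean.

From then on, class 1 meets only clean tokens in phases 6 and 7. So all classes are clean at the end of phase 7. Afterwards they can receive ones only from each other and from $\bot$ tokens, and they stay clean in all phases. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{level}]
By Lemma~\ref{ideal} and Fact~\ref{dist}, after $O(m)$ passes the real sequence differs in $E$ registers from a sequence whose zone has $O(\Delta)$ rows, and $WE=O(\Delta)$. Apply Lemma~\ref{clean} to the ones above that zone and to the zeros below it. \qed
\end{proof}

Since $Z_k=n_k^{O(1)}$, a constant number of applications of Lemma~\ref{level} gives the following.

\begin{corollary}\label{cor}
In $O(m_k)$ passes, $\NN_k$ reduces every zone of at most $Z_k$ rows to $O(G_k\Lambda_k)$ rows.
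\end{corollary}

\subsection{Proof of Theorem \ref{main}}

It remains to pass from one level to the next, and to analyse the base network. In the next two lemmas distances are counted in registers.

\begin{lemma}\label{gap}
Let $G\ge1$. Suppose a standard network reduces every zone of size at most $G\ell$ to size at most $\ell/10$ in $T$ passes. Insert into it any standard comparators that span at least $\ell$ registers. The new network reduces every such zone to size at most $\ell/2$ in $O(G^2T)$ passes.
\end{lemma}
\begin{proof}
The sum of the positions of the ones in the initial zone can grow by at most $(G\ell)^2$. So the inserted comparators make at most $G^2\ell$ exchanges in total. Among the first $\lceil100G^2\rceil$ intervals of $T$ passes, one has at most $\ell/100$ such exchanges. At its end, the sequence differs in at most $\ell/50$ registers from what the original network would have produced in this interval. Let $t$ be the position of the first 1 in the sorted sequence. From now on at most $\ell/8$ ones lie to the left of $t$.

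Let $a$ be the position of the first 1, and put $y=\min(t,a+\ell/2)$. Fill all registers from $y$ on with ones. The new sequence has a zone of size at most $\ell/2$, so the inserted comparators do nothing to it. After $T$ passes it has no 1 to the left of $y-\ell/8-\ell/10$. By monotonicity, the same holds for the true sequence.

So in $T$ passes the first 1 advances at least to $\min(t-\ell/4,a+\ell/4)$. The last 0 behaves symmetrically, and $O(G)$ repetitions finish the proof. \qed
\end{proof}

\begin{lemma}\label{base}
The network $\NN_{K+1}$ sorts every sequence whose zone has $O(G_K\Lambda_K)$ rows in $O(\sqrt w)$ passes.
\end{lemma}
\begin{proof}
In $\NN_{K+1}$ the base network is not shielded. Fix one of its block sizes $s$, and suppose the zone meets at most $H$ blocks. For the cut between blocks $i$ and $i+1$, let $S_i$ be the minimum of the number of ones to its left and the number of zeros to its right. In a pass, $S_i$ decreases by the number $J_i$ of ones that cross the cut. Only $H$ of the $S_i$ can be nonzero, and each is at most $Hs$. So within $O(H^2\log(2Hs))$ passes there is a pass in which $J_i\le S_i/(16H)$ for all $i$.

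Let $x_i$ be the number of ones in block $i$ at the start of this pass, where block 1 contains the first 1. While the matchings between blocks $i$ and $i+1$ are applied, values on the left only decrease and values on the right only increase. So afterwards every neighbour of a 1 in block $i$ holds a 1. This gives
\[
x_{i+1}+J_i\ge\min\bigl(4(x_i-J_i),\,7s/8\bigr).
\]

We show by induction that $x_{i+1}\ge\min(2x_i,3s/4)$ inside the zone. The earlier cases imply $x_j\le2x_i$ for $j\le i$. Hence $S_i\le2Hx_i$ and $J_i\le x_i/8$, and the displayed inequality gives the next case.

So all blocks of the zone, except the first $\log s$, contain at least $3s/4$ ones. Symmetrically, all except the last $\log s$ contain at least $3s/4$ zeros. The zone therefore meets at most $2\log s$ blocks, and for $s=1$ the sequence is sorted.

Apply this to the constantly many block sizes in decreasing order. Since $G_K=O(\log^3w)$, we always have $H=O(B\log^3w)$. The total number of passes is $O(w^{1/5}\log^7w)=O(\sqrt w)$. \qed
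\end{proof}

We can now finish the proof. Initially the zone has at most $N\le Z_1$ rows, and $\NN=\NN_1$. Suppose that the zone has at most $Z_k$ rows and that $\NN$ acts as $\NN_k$ from now on. By Corollary~\ref{cor}, after $O(m_k)$ passes the zone has $O(G_k\Lambda_k)$ rows.

Apply Lemma~\ref{gap}, with $\ell=2MR\Lambda_k$ and $G=O(G_k)$, to the network $\NN_{k+1}$ and its extension $\NN_k$. For $k<K$, its hypothesis holds with $T=O(m_{k+1})$ by Corollary~\ref{cor}, because $G_k\Lambda_k=o(Z_{k+1})$ and $G_{k+1}\Lambda_{k+1}=o(\Lambda_k)$. For $k=K$, it holds with $T=O(\sqrt w)$ by Lemma~\ref{base}.

Afterwards the zone has fewer than $\Lambda_k$ rows. Comparators longer than $\Lambda_k$ never exchange anything again, so $\NN$ acts as $\NN_{k+1}$. After level $K$, Lemma~\ref{base} completes the sorting. Since $m_k=O(k^2w/32^k)$, the total number of passes is
\[
\sum_{k=1}^{K}O\!\left(\frac{k^6w}{32^k}\right)+O\bigl(\sqrt w\,\log^6w\bigr)=O(w)=O(\log N).
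\]
This proves Theorem~\ref{main}. \qed

\section{Conclusions}

Comparator networks of a sufficiently large constant period sort $N$ items in time $O(\log N)$. Thus a constant period costs only a constant factor for sorting, as it does for merging. Our period and our constant factor are far too large for practical use. Period 2 forces linear time, while period 3 is enough for logarithmic merging \cite{klo,p1}. We do not know whether period 3 is also enough for logarithmic sorting.

\end{document}
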